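\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}(c)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Topological guarantee for the training of deep ReLU neural networks at every initialization scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on a ReLU network is confined to an invariant set, whose disconnectedness can put the optimum out of reach.
We show that the higher-dimensional holes of this set have the opposite effect: they force some training trajectory to succeed.
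Consider the square loss on $N$ samples and a network of any depth whose widths exceed a threshold that depends only on $N$ and the depth.
We prove that every invariant set with positive balances contains an initialization with zero output weights from which a gradient flow trajectory converges to a global minimum.
The initialization can be arbitrarily small at a fixed width, and neither convergence nor boundedness of the flow is assumed.
The same argument shows that any network can be sent to a global minimum by an arbitrarily small widening that preserves its function.
In a shallow network it is enough to re-orient a bounded number of neurons with positive balance, whatever the other neurons are.
With a path-norm penalty, a number polynomial in the inverse accuracy and logarithmic in the inverse scale suffices.
Neurons with negative balance cannot play this role, however many there are.
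\end{abstract}

\section{Introduction}

Every hidden neuron of a ReLU network has a \emph{balance}, the squared norm of its incoming weights minus that of its outgoing weights, which gradient flow conserves \citep{du2018}.
Training therefore takes place on an \emph{invariant set} fixed by the initialization.
Nurisso, Leroy and Vaccarino \citep{nlv2024} computed all the Betti numbers of this set for shallow networks.
They found that neurons with negative balance, which they call \emph{pathological}, can disconnect it and separate the initialization from every optimum.

Their work leaves the converse question open.
A connected invariant set contains a curve from the initialization to an optimum, but gradient flow has no reason to follow that curve.
Can the topology of the invariant set guarantee that an actual training trajectory gets there?
Two features of \citep{nlv2024} suggest where to look.
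The higher Betti numbers are computed there but have no role in the dynamics.
Moreover, in the experiments, performance depends on how many non-pathological neurons there are, rather than on their share of the layer.

We answer the question positively, for networks of any depth.
The incoming weights of a neuron with positive balance never vanish, so each such neuron contributes a sphere to the invariant set.
The flow cannot contract the product of these spheres.
Because of this, the initial orientations can be chosen so that each neuron points in a prescribed direction when the loss reaches a prescribed level.
We use this freedom to steer one trajectory past every level at which training could stop.
The argument does not need the initialization to be large, and it applies where the parameters must travel arbitrarily far relative to their initial size.

\paragraph{Main contributions.}
\begin{enumerate}
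\item We show that the holes of the invariant set allow one to prescribe the directions of different neurons at different stages of the same training run (Proposition~\ref{prop:appoint}).
\item We deduce that, with enough non-pathological neurons, some orientation of their incoming weights leads gradient flow to a global minimum (Theorem~\ref{theo:main}). The number required does not depend on the labels or on the size of any weight.
\item We apply this to zero-output initializations of any scale, to function-preserving widenings of arbitrary networks, and to shallow networks with any number of pathological neurons (Corollaries~\ref{cor:scale}--\ref{cor:shallow}).
\item For shallow networks with a path-norm penalty, we obtain polynomial bounds that are independent of the sample size and of the dimensions (Theorem~\ref{theo:poly}).
\item We give five samples on which pathological neurons fail in every orientation and at every width, even in connected components that contain an optimum (Proposition~\ref{prop:example}).
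\end{enumerate}

\section{Related work}

The topology of the invariant set was introduced in \citep{nlv2024}.
Its connectedness and singularities for general feedforward graphs are described in \citep{nlpv2026}.
Leroy et al.\ \citep{lnv2026} compare different invariant sets and observe that a positive balance allows a disconnected neuron to be revived.
These results constrain trajectories or describe them locally.
In the other direction, wide networks admit paths of non-increasing loss to a global minimum \citep{venturi2019,nguyen2019}, but those paths are not gradient flow trajectories.

Convergence theorems for deep networks of finite width on general data typically keep the trajectory in a ball where the tangent kernel is well conditioned \citep{du2019,allenzhu2019,oymak2019,nguyen2021,chatterjee2022}.
They require the width or the initial scale to be large compared with the initial error, so they do not apply when the scale tends to zero at a fixed width.
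Our Proposition~\ref{prop:jump} is an estimate of this kind, but we ask it for only a small decrease of the loss.
For small initializations, convergence is known on special data such as orthogonal inputs \citep{boursier2022}, and failure at arbitrarily large width is known on other data \citep{boursier2024}.

Closest to our method is the mean-field literature.
Chizat and Bach \citep{chizat2018} use degree theory, and Pham and Nguyen \citep{pham2021} a homotopy, to show that a continuum of neurons stays spread out during training.
These works and their extensions \citep{wojtowytsch2020,petit2026} concern infinite width and prove optimality under the assumption that the flow converges in a suitable sense.
We apply the degree to a family of \emph{finite networks}, in which every neuron affects all the others, and we read different neurons at different times.
Spending one cohomology class on each critical level is the idea behind the cup-length bound of Lusternik--Schnirelmann theory \citep{cornea2003}.

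Two further tools have precedents.
Carath\'eodory's theorem was used by Jacot et al.\ \citep{jacot2022} to bound the width needed by regularized deep networks; we use it on approximate critical points.
The exponential growth of a well-oriented neuron while the predictor is almost stationary, which we use for Theorem~\ref{theo:poly}, appears in \citep{chizat2018} and quantitatively in \citep{wei2019}, where new neurons are injected during training.

\section{Setup and preliminaries}

\subsection{Deep ReLU neural network}
We consider $D\geq1$ hidden layers of widths $l_1,\dots,l_D$, with $l_0=d\geq2$ inputs and $l_{D+1}=e$ outputs.
A parameter is $\theta=(W_1,\dots,W_{D+1})\in\Theta$, where $W_p\in\R^{l_p\times l_{p-1}}$.
The samples $(x_i,y_i)_{i=1}^N$ are the columns of $X\in\R^{d\times N}$ and $Y\in\R^{e\times N}$.
With $\sigma(z)=\max\{z,0\}$ applied entrywise, we set
\[
H_0=X,\qquad Z_p=W_pH_{p-1},\qquad H_p=\sigma(Z_p)\quad(1\leq p\leq D),\qquad F=W_{D+1}H_D,
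\]
and
\[
L(\theta)=\frac1{2N}\norm{F-Y}^2 .
\]
Unless stated otherwise, norms are Euclidean or Frobenius.
First-layer biases correspond to inputs whose last coordinate equals $1$.
We call the inputs \emph{non-parallel} if they are nonzero and no two are collinear.
This holds for distinct inputs with last coordinate $1$.

\subsection{Gradient flow and the invariant set}
For a hidden neuron $v$ in layer $p(v)$, let $w_v$ and $a_v$ be its incoming and outgoing weights.
Its \emph{orientation} is $\hat w_v=w_v/|w_v|$ and its balance is $c_v(\theta)=\inner{\theta}{\theta}_v$, where
\[
\inner{\theta}{\theta'}_v=w_v\cdot w_v'-a_v\cdot a_v'.
\]
The neuron is \emph{non-pathological} if $c_v>0$ and \emph{pathological} if $c_v<0$.

An objective $\mathcal L:\Theta\to[0,\infty)$ is \emph{admissible} if it is locally Lipschitz, semialgebraic, and invariant under each rescaling $(w_v,a_v)\mapsto(\alpha w_v,a_v/\alpha)$ with $\alpha>0$.
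The loss $L$ is admissible.
As in \citep{nlv2024}, a \emph{gradient flow (GF) trajectory} is a locally absolutely continuous curve $\theta:[0,\infty)\to\Theta$ such that $\dot\theta\in-\partial\mathcal L(\theta)$ almost everywhere, where $\partial$ is the Clarke subdifferential.
By facts (F1) and (F2) of Appendix~\ref{app:facts}, invariance gives $\inner{\theta}{\zeta}_v=0$ for all $\zeta\in\partial\mathcal L(\theta)$, and every trajectory satisfies
\begin{equation}\label{eq:energy}
c_v(\theta(t))=c_v(\theta(0)),\qquad
\frac{d}{dt}\mathcal L(\theta)=-\norm{\dot\theta}^2,\qquad
\norm{\theta(t)-\theta(0)}\leq\sqrt{t\,\mathcal L(\theta(0))}.
\end{equation}
Each trajectory therefore stays in an invariant set $\Hc=\{\theta: c_v(\theta)=c_v\text{ for all }v\}$.

\section{Holes of the invariant set}

For a set $K$ of hidden neurons, let $M_K=\prod_{v\in K}S^{l_{p(v)-1}-1}$ be the manifold of their possible orientations.

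\begin{lemma}\label{lemma:product}
Let $K$ be the set of all hidden neurons and assume that all $c_v>0$.
Then $\theta\mapsto((\hat w_v)_{v\in K},W_{D+1})$ is a homeomorphism from $\Hc$ to $M_K\times\R^{e\times l_D}$.
The points of $\Hc$ with $W_{D+1}=0$ satisfy $\norm\theta^2=\sum_v p(v)c_v$.
\end{lemma}
\begin{proof}
The equations $|w_v|^2=c_v+|a_v|^2>0$ determine the norms $|w_v|$ continuously, starting from the last hidden layer and going down.
Summing them over layer $p$ gives $\norm{W_p}^2=\norm{W_{p+1}}^2+\sum_{p(v)=p}c_v$, and the formula follows.
\end{proof}

Thus the parameters with zero output weights form the cycle that carries the top homology of $\Hc$.
For $D=1$ this is the leading term of the Poincar\'e polynomial $(1+x^{d-1})^{l_1}$ of \citep{nlv2024}.
The next definition retains what we need from this cycle and puts no condition on the neurons outside $K$.

\begin{definition}[Orientation family]
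An \emph{orientation family} on $K$ is a continuous map $\Gamma:M_K\to\Theta$ such that $c_v(\Gamma(\xi))>0$ and $\hat w_v(\Gamma(\xi))=\xi_v$ for all $\xi\in M_K$ and $v\in K$.
\end{definition}

\begin{proposition}[Prescribing orientations during training]\label{prop:appoint}
Let $\mathcal L$ be admissible, let $\Gamma$ be an orientation family on $K$, and let $u\in M_K$.
\begin{enumerate}
\item[(a)] For any times $t_v\geq0$, there is a GF trajectory starting in the image of $\Gamma$ such that $\hat w_v(\theta(t_v))=u_v$ for all $v\in K$.
\item[(b)] For any levels $\lambda_v\in\R$, there is a GF trajectory starting in the image of $\Gamma$ with the following property. For each $\lambda>\inf_t\mathcal L(\theta(t))$, there is a time at which $\mathcal L\leq\lambda$ and $\hat w_v=u_v$ for all $v$ with $\lambda_v=\lambda$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{proof:appoint}.
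For a smooth flow, the map sending initial orientations to orientations at the chosen moments is homotopic to the identity of $M_K$, and hence onto.
Positive balances are what makes this homotopy well defined.

\section{Taking the loss into account}

To apply Proposition~\ref{prop:appoint}, we have to choose the levels and the directions.

\paragraph{The levels.}
Training can only end at finitely many values of the loss.
It is essential that their number stays bounded as neurons are added, and that trajectories escaping to infinity are included.

\begin{proposition}\label{prop:levels}
There is a finite set $\Lambda\subset[0,\infty)$, containing $0$ and depending only on $X$, $Y$ and $D$, such that $\lim_{t\to\infty}L(\theta(t))\in\Lambda$ for all hidden widths and all GF trajectories.
Its cardinality $m$ satisfies
\[
m\leq(2D+2)^{400DN^4}.
\]
\end{proposition}

This is proven in Appendix~\ref{proof:levels}.
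The letter $m$ keeps this meaning from now on.

\paragraph{The directions.}
Assume that the inputs are non-parallel.
The functions $w\mapsto\sigma(w\cdot x_i)$ are singular on distinct hyperplanes and so are linearly independent.
We can thus fix unit vectors $u_1,\dots,u_N\in\R^d$ such that $A_1=(\sigma(u_j\cdot x_i))_{j,i}$ is invertible.
For $2\leq p\leq D$, we fix an invertible $l_{p-1}\times l_{p-1}$ matrix $A_p$ with positive entries and unit rows, for instance a multiple of $I+\mathbf 1\mathbf 1^\top$.

\begin{definition}[Team]
A \emph{team} is an ordered set of $N$ neurons of the first hidden layer and $l_{p-1}$ neurons of each hidden layer $p\geq2$.
It is \emph{in position} if their orientations are $u_1,\dots,u_N$ in the first layer and the rows of $A_p$ in layer $p$.
\end{definition}

\begin{proposition}\label{prop:jump}
For every $c_*>0$ there is $h>0$, depending only on $c_*$, $X$ and the architecture, with the following property.
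Suppose that a team whose balances are at least $c_*$ is in position at time $t_0$ of a GF trajectory.
Then either the trajectory converges to a point with $L=0$, or
\[
\lim_{t\to\infty}\sqrt{L(\theta(t))}\leq\sqrt{L(\theta(t_0))}-h.
\]
\end{proposition}

The proof is in Appendix~\ref{proof:jump}.
The decrease $h$ does not depend on $\norm{\theta(t_0)}$.
It is tiny when the balances are small, but any positive $h$ is enough to cross one level of $\Lambda$, provided the team arrives just above that level.

\paragraph{Reaching the optimum.}
We can now state the main result.

\begin{theorem}\label{theo:main}
Let the inputs be non-parallel and the labels arbitrary.
Let $K$ contain at least $mN$ neurons of the first hidden layer and at least $m\,l_{p-1}$ neurons of each hidden layer $p\geq2$.
Then every orientation family on $K$ contains an initialization from which a GF trajectory converges to a global minimum, with $L=0$.
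\end{theorem}
\begin{proof}
By compactness, the balances of the neurons of $K$ are at least some $c_*>0$ on the family.
Let $h$ be given by Proposition~\ref{prop:jump}.
Choose $m$ disjoint teams in $K$, one for each $\lambda\in\Lambda$.
Assign to the members of team $\lambda$ the directions that put it in position, and the common level $(\sqrt\lambda+h/2)^2$.
The other neurons of $K$ receive arbitrary assignments.
Let $\theta(t)$ be the trajectory of Proposition~\ref{prop:appoint}(b).

By Proposition~\ref{prop:levels}, its loss tends to some $\lambda\in\Lambda$.
Since $\lambda<(\sqrt\lambda+h/2)^2$, team $\lambda$ is in position at a time $t_0$ with $\sqrt{L(\theta(t_0))}\leq\sqrt\lambda+h/2$.
The second alternative of Proposition~\ref{prop:jump} would give $\sqrt\lambda\leq\sqrt\lambda-h/2$.
Hence the first one holds.
\end{proof}

The first consequence concerns all sufficiently wide architectures, with no relation imposed between the widths of different layers.

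\begin{corollary}[Every scale]\label{cor:scale}
Let the inputs be distinct, with last coordinate $1$, and let $l_p\geq Nm^p$ for $p=1,\dots,D$.
For every $c$ with positive entries, there is $\theta_0\in\Hc$ with zero output weights from which a GF trajectory converges to a point with $L=0$.
\end{corollary}
\begin{proof}
Select $Nm^p$ neurons in layer $p$ and call the others \emph{spare}.
Give the spare neurons the orientation $(0,\dots,0,-1)$ in the first layer and $-\mathbf 1/\sqrt{l_{p-1}}$ in layer $p\geq2$.
Let the selected neurons take all orientations that vanish on the spare neurons of the previous layer.
With $W_{D+1}=0$, Lemma~\ref{lemma:product} turns these choices into a continuous family in $\Hc$.

Since hidden activations are nonnegative, a spare neuron outputs zero on every sample.
This remains true after a small change of its incoming weights and any change of the other weights.
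So $L$ locally equals the loss of the selected subnetwork, and a GF trajectory of that subnetwork extends to one of the full network by keeping the remaining weights constant.
In the subnetwork, neuron $v$ has balance at least $c_v$, because only outgoing weights and zero incoming weights were removed.
We have obtained an orientation family on all its hidden neurons, and Theorem~\ref{theo:main} applies.
\end{proof}

By Lemma~\ref{lemma:product}, $\theta_0$ tends to the origin as $c\to0$, while for $Y\neq0$ the global minima stay away from the origin.
The same finite architecture thus works arbitrarily far from the regime where the network is close to its linearization.

The second consequence starts from an arbitrary network, for example one sitting at a spurious local minimum.

\begin{corollary}[Every network]\label{cor:widen}
Let the inputs be non-parallel, and put $k_1=mN$ and $k_p=m(l_{p-1}+k_{p-1})$.
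For every $\theta\in\Theta$ and $\eta>0$, one can add $k_p$ neurons to each hidden layer $p$ so that the old weights and the network function are unchanged, the new weights have total norm less than $\eta$, and a GF trajectory of the wider network converges to a point with $L=0$.
\end{corollary}
\begin{proof}
Give the new neurons zero weights towards the old neurons and the outputs.
In layer $p$, give them incoming weights of norm $\eta_p>0$ and arbitrary orientation.
Choose the $\eta_p$ so that $\sum_pk_p\eta_p^2<\eta^2$ and $\eta_p^2>k_{p+1}\eta_{p+1}^2$ for $p<D$.
The new neurons then have positive balances, so this is an orientation family on them.
\end{proof}

In the shallow setting of \citep{nlv2024}, the hypothesis reduces to a count of non-pathological neurons, in line with the experiments reported there.

\begin{corollary}[Number rather than fraction]\label{cor:shallow}
Let $D=1$, let the inputs be non-parallel, and let $\theta\in\Hc$ have any width.
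Choose any $mN$ non-pathological neurons.
Their incoming weights can be rotated, with all other weights unchanged, so that a GF trajectory from the resulting point converges to a point with $L=0$.
The resulting point lies in the same connected component of $\Hc$ as $\theta$.
\end{corollary}
\begin{proof}
When $D=1$, rotating incoming weights changes no balance.
The rotations form an orientation family, which is connected because $d\geq2$.
\end{proof}

\section{Taking regularization into account}

The bound on $m$ is exponential in a power of $N$.
For shallow networks, we can obtain a much smaller count by adding the path-norm penalty \citep{neyshabur2015}, which preserves the invariant sets, and accepting a logarithmic dependence on the scale.
Let $D=1$ and
\[
L_\mu(\theta)=L(\theta)+\mu\sum_v|a_v||w_v|.
\]
This objective is admissible.
We write $L_\mu^*$ for its infimum over all parameters \emph{of all widths}.

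\begin{theorem}\label{theo:poly}
There is a polynomial $P$ with the following property.
Let $|x_i|,|y_i|\leq1$, let $\mu,\varepsilon,c_*\in(0,1]$ and $A\geq1$, and put $C=P(A,1/\mu,1/\varepsilon)$.
Let $\Gamma$ be an orientation family on $K$ with $\norm{\Gamma}\leq A$ and with $c_v\geq c_*$ for $v\in K$.
If $|K|\geq C\log(2/c_*)$, then some GF trajectory of $L_\mu$ starting in the family satisfies
\[
L_\mu(\theta(T))\leq L_\mu^*+\varepsilon\qquad\text{at a time }T\leq C\log^2(2/c_*).
\]
\end{theorem}

The bounds do not involve $N$, $d$, $e$ or the width.
For example, take any initialization of width $l$ with $a_v=0$ and $|w_v|^2=1/l$, as in mean-field scaling.
For fixed $\mu$ and $\varepsilon$, re-orienting $O(\log l)$ of its neurons is enough.
The proof, in Appendix~\ref{proof:poly}, uses Proposition~\ref{prop:appoint}(a).
A neuron that points in a descent direction while the predictor is almost stationary grows exponentially, either forward or backward in time.
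Its positive balance bounds from below the size from which this growth starts.

\section{A toy example}

Could pathological neurons replace the non-pathological ones, once their signs place the initialization in a good connected component?
The following example, inspired by the alignment phenomenon of \citep{boursier2024}, shows that they cannot.
Let $D=1$, $d=2$, $e=1$ and
\[
x_1=(1,0),\quad x_{2,3}=(1,\pm\tfrac14),\quad x_{4,5}=(-1,\pm\tfrac12),\qquad (y_1,\dots,y_5)=(2,1,1,-1,-1).
\]

\begin{proposition}\label{prop:example}
Consider any width and any $c$ with negative entries.
Every connected component of $\Hc$ with at least five output weights of each sign contains a point with $L=0$.
Nevertheless, there is $\rho>0$ such that every GF trajectory starting in $\Hc$ with $\norm{W_1}\leq\rho$ satisfies $L\geq1/15$ at all times.
\end{proposition}

The proof is in Appendix~\ref{proof:example}.
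The condition $\norm{W_1}\leq\rho$ is preserved by rotations of the incoming weights.
So Corollary~\ref{cor:shallow} is false for pathological neurons, even if all of them may be re-oriented.

\section{Conclusions}

The connected components of the invariant set limit where training can go, and its top-dimensional holes limit how completely training can fail.
Once a cycle of initializations involves enough non-pathological neurons, gradient flow cannot send all of it to suboptimal loss values.
This holds at any depth, for any labels and at any initialization scale.
It also gives a second reason for the choice of positive balances suggested in \citep{nlv2024}: they ensure that a successful trajectory exists.

\section{Limitations}

Our results assert existence.
The successful orientation depends on the data, and we give neither an efficient way to find it nor a lower bound on its probability under random initialization.
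Because ReLU is not differentiable, several GF trajectories may leave the same point, and the theorems concern one of them.
That trajectory is a limit of the unique trajectories of mollified losses (Appendix~\ref{proof:appoint}).
Consequently, in Theorem~\ref{theo:main}, any positive loss target is reached from a nonempty open set of orientations for suitable, arbitrarily small, mollification radii.
We do not prove such openness for the unsmoothed flow.

We do not know whether a number of neurons polynomial in $N$ suffices in Theorem~\ref{theo:main}.
Finally, we treat the square loss in continuous time.
Weight decay and finite step sizes change the balances and are not covered.

\appendix

\section{Primer on the quoted results}\label{app:facts}

Let $\mathcal L$ be a locally Lipschitz function on a Euclidean space.

\paragraph{(F1) Subgradients \citep[Theorem 2.5.1]{clarke1983}.}
Fix any null set containing the points where $\mathcal L$ is not differentiable.
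Then $\partial\mathcal L(\theta)$ is the convex hull of the limits of $\nabla\mathcal L(\theta^n)$ along sequences $\theta^n\to\theta$ that avoid this set.

\paragraph{(F2) Chain rule \citep[Theorem 5.8]{davis2020}.}
If $\mathcal L$ is semialgebraic and $\theta(t)$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}\mathcal L(\theta(t))=\zeta\cdot\dot\theta(t)$ for all $\zeta\in\partial\mathcal L(\theta(t))$.

\paragraph{(F3) Limits of approximate trajectories \citep[\S7, Lemma 1]{filippov1988}.}
Let absolutely continuous curves $\theta^n$ converge locally uniformly to $\theta$, and let $\eta_n\to0$.
Suppose that, for almost every $t$, the vector $-\dot\theta^n(t)$ lies in the closed convex hull of the subgradients at points within $\eta_n$ of $\theta^n(t)$.
Then $\theta$ is a GF trajectory.

\paragraph{(F4) Generalized critical values \citep{jk2005}.}
For a polynomial $P$ in $k$ real variables, let $\mathcal K(P)$ be the set of finite limits of $P(z^n)$ along sequences with $(1+|z^n|)\,|\nabla P(z^n)|\to0$.
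If $P$ has degree at most $\delta$, where $\delta\geq1$, then $|\mathcal K(P)|\leq\delta^k$.
The bound is proven for complex polynomials and sequences, which include the real ones, and it is trivial for constant $P$.

\paragraph{(F5) Degree.}
A continuous map from a closed manifold to itself that is homotopic to the identity is onto, since it has degree one modulo $2$ on each component.

\section{Extra lemma}

\begin{lemma}\label{lemma:backprop}
Let $\zeta=(\zeta_1,\dots,\zeta_{D+1})\in\partial L(\theta)$.
There are matrices $\Delta_p\in\R^{l_p\times N}$ such that
\begin{equation}\label{eq:backprop}
\Delta_{D+1}=\tfrac1N(F-Y),\qquad \zeta_p=\Delta_pH_{p-1}^\top,\qquad \norm{\Delta_p}\leq(1+\norm\theta)^D\norm{\Delta_{D+1}}.
\end{equation}
Moreover, for $p\leq D$ and $B_p=W_{p+1}^\top\Delta_{p+1}$,
\begin{equation}\label{eq:gate}
(\Delta_p)_{vi}=\sigma'\big((Z_p)_{vi}\big)\,(B_p)_{vi}\qquad\text{whenever }(Z_p)_{vi}\neq0.
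\end{equation}
\end{lemma}
\begin{proof}
The signs in $\{-,0,+\}$ of the entries of the $Z_p$ partition $\Theta$ into finitely many semialgebraic sets, whose boundaries are null.
In the interior of each set $L$ is a polynomial, and backpropagation with $\sigma'(0)=0$ gives matrices satisfying \eqref{eq:backprop} and \eqref{eq:gate}.
These relations pass to limits along subsequences, because the $\Delta_p$ are locally bounded and a nonzero entry of $Z_p$ has locally constant sign.
At a fixed $\theta$ they also pass to convex combinations.
We conclude by (F1).
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:appoint}}\label{proof:appoint}
\begin{proof}
Let $c_*>0$ bound from below the balances of the neurons of $K$ on the family.

\emph{Smoothing.}
For $0<\eta\leq1$, let $\mathcal L^\eta=\mathcal L*\varrho_\eta$, where $\varrho_\eta$ is a smooth probability density supported in the ball of radius $\eta$.
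Let $\theta^\eta(t;\xi)$ be the gradient flow of $\mathcal L^\eta$ from $\Gamma(\xi)$.
Since $\mathcal L^\eta\geq0$, the last estimate of \eqref{eq:energy} holds for this flow.
Hence it exists for all times, is continuous in $(t,\xi)$, and stays bounded on bounded time intervals, uniformly in $\xi$ and $\eta$.

As $\inner{\theta-z}{\nabla\mathcal L(\theta-z)}_v=0$ for almost every $z$, along the smoothed flow we have
\[
\frac d{dt}c_v=-2\int\inner{\theta}{\nabla\mathcal L(\theta-z)}_v\,\varrho_\eta(z)\,dz=-2\int\inner{z}{\nabla\mathcal L(\theta-z)}_v\,\varrho_\eta(z)\,dz.
\]
This is $O(\eta)$ on bounded sets.
For each integer $n\geq1$ we can therefore choose $\eta_n\leq1/n$ such that $c_v(\theta^{\eta_n}(t;\xi))\geq c_*/2$ for all $t\in[0,n]$, $\xi\in M_K$ and $v\in K$.
In particular, $w_v\neq0$ there.

\emph{Reading times.}
In case (a), put $t_v^n(\xi)=\min\{t_v,n\}$.
In case (b), let $t_v^n(\xi)$ be the first $t\in[0,n]$ at which
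\[
\mathcal L^{\eta_n}(\theta^{\eta_n}(t;\xi))-t/n\leq\lambda_v,
\]
and let $t_v^n(\xi)=n$ if there is none.
The left-hand side is jointly continuous and strictly decreasing in $t$.
Hence $t_v^n$ is continuous in $\xi$, and it depends on $v$ only through $\lambda_v$.

\emph{Degree.}
For $s\in[0,1]$, define $\Psi_s:M_K\to M_K$ by
\[
\Psi_s(\xi)=\Big(\hat w_v\big(\theta^{\eta_n}(s\,t^n_v(\xi);\xi)\big)\Big)_{v\in K}.
\]
This is a homotopy and $\Psi_0$ is the identity.
By (F5), there is $\xi^n$ with $\Psi_1(\xi^n)=u$.

\emph{Limit.}
The curves $\theta^n=\theta^{\eta_n}(\cdot\,;\xi^n)$ are uniformly bounded and uniformly Lipschitz on bounded intervals.
A subsequence converges locally uniformly to a curve $\theta$ starting in the image of $\Gamma$.
By (F3), $\theta$ is a GF trajectory, and by \eqref{eq:energy} the weights $w_v$, $v\in K$, never vanish along it.
This proves (a).

For (b), let $\lambda>\inf_t\mathcal L(\theta(t))$ and choose $t_*$ with $\mathcal L(\theta(t_*))<\lambda$.
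If no $\lambda_v$ equals $\lambda$, the time $t_*$ will do.
Otherwise, let $t^n$ be the common value of $t_v^n(\xi^n)$ for the neurons with $\lambda_v=\lambda$.
For large $n$ in the subsequence, we have $t^n\leq t_*<n$ and $\mathcal L^{\eta_n}(\theta^n(t^n))\leq\lambda+t_*/n$.
Any accumulation point of $(t^n)$ has the required properties.
\end{proof}

\subsection{Proof of Proposition \ref{prop:levels}}\label{proof:levels}
\begin{proof}
\emph{Step 1: approximate critical points.}
Let $\lambda$ be the limit of the loss along a GF trajectory.
By \eqref{eq:energy}, $(1+\norm{\theta(t)})^2=O(1+t)$ and $\int_0^\infty\norm{\dot\theta}^2dt<\infty$.
So $(1+\norm\theta)\norm{\dot\theta}$ cannot stay above a positive constant for almost all large $t$.
There are therefore $\theta^k$ and $\zeta^k\in\partial L(\theta^k)$ such that
\begin{equation}\label{eq:malgrange}
L(\theta^k)\to\lambda,\qquad(1+\norm{\theta^k})\,\norm{\zeta^k}\to0.
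\end{equation}

\emph{Step 2: reduction to bounded width.}
Fix $\theta$ and $\zeta\in\partial L(\theta)$, and take $\Delta_p,B_p$ from Lemma~\ref{lemma:backprop}.
For $1\leq p\leq D$, put
\[
R_p=[\,Z_p\mid H_p\mid\Delta_p\mid B_p\,]\in\R^{l_p\times4N}.
\]
The matrix $R_p^\top R_p$ is the sum of the outer squares of the rows of $R_p$.
It lies in the space of symmetric $4N\times4N$ matrices, whose dimension is $2N(4N+1)\leq n:=10N^2$.
By Carath\'eodory's theorem for cones, there is a matrix
\[
\tilde R_p=[\,\tilde Z_p\mid\tilde H_p\mid\tilde\Delta_p\mid\tilde B_p\,]\in\R^{n\times4N}
\]
whose rows are nonnegative multiples of rows of $R_p$ and which satisfies $\tilde R_p^\top\tilde R_p=R_p^\top R_p$.
The first property implies that $\tilde H_p=\sigma(\tilde Z_p)$ and that \eqref{eq:gate} holds for the new matrices.
The second gives a partial isometry $Q_p$ with $Q_pR_p=\tilde R_p$ and $Q_p^\top\tilde R_p=R_p$.

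For the inputs, fix once and for all a partial isometry $Q_0:\R^d\to\R^N$ that is isometric on the column span of $X$, and put $\tilde H_0=Q_0X$.
For the outputs, fix once and for all an isometry from the column span of $Y$ into $\R^{2N}$.
Extend it to a partial isometry $Q_{D+1}:\R^e\to\R^{2N}$ that is isometric on the span of the columns of $Y$ and $F$.
Then $\tilde Y=Q_{D+1}Y$ does not depend on $\theta$.
Put $\tilde\Delta_{D+1}=Q_{D+1}\Delta_{D+1}$.

Define $\tilde W_p=Q_pW_pQ_{p-1}^\top$ for $1\leq p\leq D+1$.
Then $\norm{\tilde W}\leq\norm\theta$, and direct substitution gives
\begin{gather}
\tilde W_p\tilde H_{p-1}=\tilde Z_p,\qquad \tilde W_{p+1}^\top\tilde\Delta_{p+1}=\tilde B_p\qquad(1\leq p\leq D),\label{eq:compress1}\\
\tilde W_{D+1}\tilde H_D=Q_{D+1}F,\qquad \tilde\Delta_p\tilde H_{p-1}^\top=Q_p\zeta_pQ_{p-1}^\top\qquad(1\leq p\leq D+1).\label{eq:compress2}
\end{gather}

\emph{Step 3: reduction to a polynomial.}
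Let $S_p^+$ and $S_p^0$ be the $0$--$1$ matrices marking the positive and the zero entries of $\tilde Z_p$.
Let $q$ be the odd element of $\{D,D+1\}$.
Introduce matrix variables $U_p$ of the same sizes as the $\tilde W_p$, and $\nu_p\in\R^{n\times N}$ for $p\leq D$.
With $\odot$ and $\nu_p^q$ denoting entrywise products and powers, put
\[
\mathsf Z_1=U_1\tilde H_0,\qquad \mathsf Z_{p+1}=U_{p+1}(S_p^+\odot\mathsf Z_p),
\]
\[
P(U,\nu)=\frac1{2N}\norm{\mathsf Z_{D+1}-\tilde Y}^2+\sum_{p=1}^D\big\langle S_p^0\odot\nu_p^{q},\mathsf Z_p\big\rangle .
\]
This polynomial depends only on $X$, $Y$ and the sign pattern.

Evaluate it at the point $z=(U,\nu)$ given by $U=\tilde W$ and $\nu_p^q=\tilde\Delta_p$.
By \eqref{eq:compress1} and \eqref{eq:compress2}, $\mathsf Z_p=\tilde Z_p$ for $p\leq D$ and $\mathsf Z_{D+1}=Q_{D+1}F$.
Since $S_p^0\odot\tilde Z_p=0$, we get $P(z)=L(\theta)$ and $\nabla_\nu P(z)=0$.

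The derivative of $P$ with respect to $\mathsf Z_{D+1}$ is $\tilde\Delta_{D+1}$.
By downward induction, its total derivative with respect to $\mathsf Z_p$ is
\[
S_p^+\odot(\tilde W_{p+1}^\top\tilde\Delta_{p+1})+S_p^0\odot\tilde\Delta_p=\tilde\Delta_p,
\]
where we used \eqref{eq:compress1} and \eqref{eq:gate}.
Hence $\nabla_{U_p}P(z)=\tilde\Delta_p\tilde H_{p-1}^\top$, and \eqref{eq:compress2} gives $\norm{\nabla P(z)}\leq\norm\zeta$.
Finally, $\norm{\tilde\Delta_p}=\norm{\Delta_p}$ and $q\geq D$.
So \eqref{eq:backprop} gives $\norm z\leq C(1+\norm\theta)$, where $C$ depends only on $N$, $D$ and an upper bound on $L(\theta)$.

\emph{Step 4: counting.}
Apply Steps 2 and 3 to the sequence \eqref{eq:malgrange}, and pass to a subsequence with a constant sign pattern.
We obtain $\lambda\in\mathcal K(P)$ for the corresponding polynomial.
Let $\Lambda$ consist of $0$ and the nonnegative elements of all these sets $\mathcal K(P)$.
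There are $3^{DnN}$ sign patterns.
Each $P$ has degree at most $2D+2$ and at most $(2D+1)n^2$ variables.
By (F4),
\[
m\leq1+3^{DnN}(2D+2)^{(2D+1)n^2}\leq(2D+2)^{4Dn^2}=(2D+2)^{400DN^4}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:jump}}\label{proof:jump}
\begin{proof}
Write $s(H)=\min_{|z|=1}|Hz|$ and $b=\sqrt{c_*}$.
Let $\rho\leq b/2$ and consider any $\theta$ with $\norm{\theta-\theta(t_0)}\leq\rho$.
At time $t_0$ each member of the team has $|w_v|\geq b$.
At $\theta$, it therefore has $|w_v|\geq b/2$, and its orientation has changed by at most $2\rho/b$.

Let $A_1'$ be the matrix with rows $\sigma(\hat w_v^\top X)$, for the members in the first layer.
For $p\geq2$, let $A_p'$ be the matrix with rows $\hat w_v^\top$, for the members in layer $p$.
We fix $\rho$, depending only on $b$, $X$ and the $A_p$, so small that $s(A_p')\geq s(A_p)/2$ for all $p$ and that $A_p'$ has positive entries for $p\geq2$.

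The rows of $H_1$ belonging to the team form the matrix $\operatorname{diag}(|w_v|)A_1'$.
For $p\geq2$, both $A_p'$ and $H_{p-1}$ have nonnegative entries, so ReLU acts as the identity on the team.
Its rows of $H_p$ thus form the matrix $\operatorname{diag}(|w_v|)A_p'H_{p-1}$.
Adding rows does not decrease $s$, and so
\[
s(H_D)\geq\prod_{p=1}^D\frac{b\,s(A_p)}4=:s_*>0.
\]
By \eqref{eq:backprop}, every $\zeta\in\partial L(\theta)$ satisfies
\[
\norm\zeta\geq\tfrac1N\norm{(F-Y)H_D^\top}\geq\gamma\sqrt{L(\theta)},\qquad\gamma:=s_*\sqrt{2/N}.
\]

If the loss vanishes at a finite time, the trajectory is constant from then on by \eqref{eq:energy}, and we are done.
Otherwise, as long as the trajectory stays within $\rho$ of $\theta(t_0)$,
\begin{equation}\label{eq:length}
\frac d{dt}L\leq-\gamma^2L,\qquad-\frac d{dt}\sqrt L=\frac{\norm{\dot\theta}^2}{2\sqrt L}\geq\frac\gamma2\norm{\dot\theta}.
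\end{equation}
If it stays there forever, it has finite length and its loss tends to zero, which is the first alternative.
If it leaves, $\sqrt L$ decreases by at least $h:=\gamma\rho/2$, which is the second.
\end{proof}

\subsection{Proof of Theorem \ref{theo:poly}}\label{proof:poly}
\begin{proof}
We write $\langle f,g\rangle_N=\frac1N\sum_if(x_i)\cdot g(x_i)$ and $\norm\cdot_N$ for the associated norm.
On the family, $L_\mu\leq\frac12(1+A^2/2)^2+A^2/2\leq E:=2A^4$.
Set
\[
G=3A^2,\qquad\delta=\frac{\mu\varepsilon}8,\qquad\kappa=\frac{\delta^3}{128G^2},\qquad M=A^2+\frac{2E}\mu,
\]
\[
S=\frac1\kappa\log\Big(3+\frac{4E}{\kappa c_*}\Big),\qquad J=\Big\lceil\frac{2MSE}{\kappa^2}\Big\rceil,\qquad n=\Big\lceil\frac2{\mu^2\varepsilon}\Big\rceil .
\]
We show that $|K|\geq nJ$ and $T=2SJ$ suffice.
These quantities obey the stated bounds.

\emph{Step 1: choice of the trajectory.}
Take a network with objective at most $L_\mu^*+\varepsilon/4$.
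Since $L_\mu^*\leq1/2$, its path norm $B=\sum_v|a_v||w_v|$ is at most $1/\mu$.
Following Maurey's argument \citep{barron1993}, sample $n$ of its neurons independently with probabilities $|a_v||w_v|/B$, and average the functions $B\frac{a_v}{|a_v|}\sigma(\hat w_v\cdot x)$.
This preserves the path norm and increases the expected loss by at most $B^2/(2n)\leq\varepsilon/4$.
So there is a network $g(x)=\sum_{j=1}^nb_j\sigma(u_j\cdot x)$, with unit vectors $u_j$, such that
\[
\sum_j|b_j|\leq\frac1\mu,\qquad\frac12\norm{g-y}_N^2+\mu\sum_j|b_j|\leq L_\mu^*+\frac\varepsilon2.
\]
If $B=0$, we take all $b_j=0$.

Split $[0,T]$ into $J$ intervals of length $2S$.
By Proposition~\ref{prop:appoint}(a), there is a trajectory on which, at the midpoint of each interval, each $u_j$ is the orientation of some neuron of $K$.
Assume, for a contradiction, that $L_\mu(\theta(T))>L_\mu^*+\varepsilon$.

\emph{Step 2: equations for one neuron.}
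Let $f_t$ be the network function, let $r_i=y_i-f_t(x_i)$, and let $\theta_v=(w_v,a_v)$.
Define
\[
V_t(w)=\frac1N\sum_ir_i\,\sigma(w\cdot x_i),\qquad\varphi_v=a_v\cdot V_t(w_v)-\mu|a_v||w_v|,\qquad\chi=\norm\theta\norm{\dot\theta}.
\]
We have $\norm r_N+\mu\leq G$ and $\norm{\dot f_t}_N\leq\sum_v|\theta_v||\dot\theta_v|\leq\chi$.
By (F1), for almost every $t$,
\[
\dot a_v=V_t(w_v)-\mu|w_v|\,\bar a_v,\qquad\dot w_v=\frac1N\sum_i(a_v\cdot r_i)\,s_{vi}\,x_i-\mu|a_v|\,\bar w_v.
\]
Here $s_{vi}\in\partial\sigma(w_v\cdot x_i)$, and $\bar a_v,\bar w_v$ are subgradients of the Euclidean norm at $a_v,w_v$.
It follows that
\begin{equation}\label{eq:neuron}
\theta_v\cdot\dot\theta_v=2\varphi_v,\qquad|\dot a_v|\geq|V_t(w_v)|-\mu|w_v|,\qquad|\dot w_v|\leq G|a_v|.
\end{equation}
The derivative of a Lipschitz function of $t$ vanishes almost everywhere on its zero set.
We may therefore differentiate $\varphi_v$ using these same subgradients, which gives
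\begin{equation}\label{eq:phi}
\dot\varphi_v=|\dot\theta_v|^2+a_v\cdot(\partial_tV_t)(w_v)\geq|\dot\theta_v|^2-\tfrac12|\theta_v|^2\chi.
\end{equation}

\emph{Step 3: an interval where the predictor barely moves.}
Since $|\theta_v|^2\leq|c_v|+2|a_v||w_v|$, we have $\norm\theta^2\leq M$ at all times.
One of the $J$ intervals, say $I=[t_0-S,t_0+S]$, satisfies $\int_I\norm{\dot\theta}^2dt\leq E/J$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:quiet}
\int_I\chi\,dt\leq\sqrt{2MSE/J}\leq\kappa.
\end{equation}
In particular, $V_t(u)$ varies by at most $\kappa$ on $I$, for each unit vector $u$.

Convexity of the square loss and \eqref{eq:neuron} give, almost everywhere on $I$,
\[
\frac\varepsilon2<\langle r,g-f_t\rangle_N+\mu\sum_v|a_v||w_v|-\mu\sum_j|b_j|\leq\sum_j|b_j|\big(|V_t(u_j)|-\mu\big)-\frac12\theta\cdot\dot\theta.
\]
By \eqref{eq:quiet}, we can choose such a time with $\chi\leq\kappa/(2S)\leq\varepsilon/2$.
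Some $j$ then has $|V_t(u_j)|-\mu\geq\mu\varepsilon/4=2\delta$, and so $|V_{t_0}(u_j)|-\mu\geq\delta$.
Let $v\in K$ be a neuron with $\hat w_v(t_0)=u_j$.

\emph{Step 4: exponential growth.}
Put $z=|\theta_v|^2\geq c_*$ and $\psi=\varphi_v/z$.
By \eqref{eq:neuron} and \eqref{eq:phi},
\begin{equation}\label{eq:psi}
\dot z=4\psi z,\qquad|\dot\theta_v|^2\geq4\psi^2z,\qquad\dot\psi\geq\frac{|\dot\theta_v|^2}z-4\psi^2-\frac\chi2\geq-\frac\chi2.
\end{equation}
Since $|a_v|\leq|w_v|$, the orientation $\hat w_v$ moves at speed at most $G$.
Also, $V_t$ is $G$-Lipschitz.
Let $\tau=\delta/(4G^2)$.
For $|t-t_0|\leq\tau$ we get $|V_t(\hat w_v)|-\mu\geq\delta-\kappa-\delta/4\geq\delta/2$.
Together with $z\leq2|w_v|^2$, this gives $|\dot\theta_v|^2/z\geq\delta^2/8$.

If $|\psi|<\kappa$ on all of $[t_0-\tau,t_0+\tau]$, then \eqref{eq:psi} gives $\dot\psi\geq\delta^2/16-\chi/2$ there.
So $\psi$ increases by at least $4\kappa-\kappa/2>2\kappa$, which is impossible.
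Hence $|\psi(t_1)|\geq\kappa$ for some $t_1$ with $|t_1-t_0|\leq\tau$.

Suppose that $\psi(t_1)\geq\kappa$.
By \eqref{eq:quiet} and \eqref{eq:psi}, $\psi\geq\kappa/2$ on $[t_1,t_0+S]$.
On that interval, $\dot z\geq2\kappa z$ and $|\dot\theta_v|^2\geq\psi\dot z\geq\kappa\dot z/2$.
Using $\kappa S\geq1$ and $\kappa\tau\leq1/512$, we find
\[
\int_I|\dot\theta_v|^2dt\geq\frac{\kappa c_*}2\big(\exp(2\kappa(S-\tau))-1\big)\geq\frac{\kappa c_*}2\exp(\kappa S)>E.
\]
If instead $\psi(t_1)\leq-\kappa$, then $\psi\leq-\kappa/2$ on $[t_0-S,t_1]$, and the same estimate holds backward in time.
Both cases contradict \eqref{eq:energy}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}\label{proof:example}
\begin{proof}
On $\Hc$ we have $a_v=\pm\sqrt{|c_v|+|w_v|^2}$, and the signs label the connected components.
The inputs are non-parallel, so $y_i=\sum_{j=1}^5b_j\sigma(u_j\cdot x_i)$ for some $b_j\in\R$ and unit vectors $u_j$.
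Each nonzero term is realized by a neuron with the sign of $b_j$ and with $w_v$ a positive multiple of $u_j$.
Setting $w_v=0$ for the remaining neurons proves the first claim.

\emph{Trajectories from $W_1=0$.}
Fix the signs of the $a_v$.
Let $\Omega$ be the open set of parameters with these signs at which no preactivation vanishes, the positive neurons are active exactly on $x_1,x_2,x_3$, and the negative ones exactly on $x_4,x_5$.

Consider a trajectory starting with $W_1=0$.
For small $t$, the residual $r_i$ has the sign of $y_i$ and $|r_i|\geq1/2$.
Each $r_ix_i$ then lies in
\[
\mathcal C=\{z\in\R^2:\ z_1\geq\tfrac12,\ |z_2|\leq z_1/2\},
\]
a closed convex set that is stable under addition.
Every $w\neq0$ is active on at least one sample.
By (F1), applied away from the points where a preactivation vanishes, we get $\dot w_v\in\frac{a_v}5\mathcal C$.
So, for small $t>0$, $\operatorname{sign}(a_v)w_v$ is a nonzero vector of the cone $\{|z_2|\leq z_1/2\}$.
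This places $\theta(t)$ in $\Omega$.

On $\Omega$, the loss is the polynomial $q_+(\beta_+)+q_-(\beta_-)$, where
\[
\beta_\pm=\sum_{\pm a_v>0}a_vw_v,\qquad q_+(\beta)=\frac1{10}\sum_{i\leq3}(\beta\cdot x_i-y_i)^2,\qquad q_-(\beta)=\frac1{10}\sum_{i\geq4}(\beta\cdot x_i-y_i)^2.
\]
Both quadratics are strictly convex.
Their minima are $q_+(4/3,0)=1/15$ and $q_-(1,0)=0$.
In particular, $L\geq1/15$ on $\Omega$.

The trajectory initially solves the gradient system of this polynomial, which has a unique solution.
By reflection symmetry, that solution has $w_v=(\omega_v,0)$ and $\beta_\pm=(b_\pm,0)$.
For the positive neurons,
\[
\dot\omega_v=\frac{4-3b_+}5\,a_v,\qquad\dot b_+=\frac{4-3b_+}5\sum_{a_v>0}(a_v^2+\omega_v^2).
\]
The same equations hold for the negative neurons with $2-2b_-$ in place of $4-3b_+$.
So $b_+$ increases to $4/3$ and $b_-$ increases to $1$, whenever the corresponding sign is present.
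Each $|\omega_v|$ increases to a finite positive limit.
The trajectory therefore stays in $\Omega$ for all $t>0$, is unique, and converges to a point $\theta_\infty\in\Omega$ that minimizes $L$ on $\Omega$.

\emph{Nearby trajectories.}
On $\Omega\cap\Hc$ we have $\nabla_{w_v}L=a_v\nabla q_\pm(\beta_\pm)$ and $a_v^2\geq|c_v|$.
Hence $\norm{\nabla L}^2\geq\gamma^2(L-L(\theta_\infty))$ there, for some $\gamma>0$.
Apply the length estimate \eqref{eq:length} to $L-L(\theta_\infty)$.
It shows that a trajectory in $\Hc$ that comes close enough to $\theta_\infty$ never leaves $\Omega$ again.

By \eqref{eq:energy}, (F3) and the uniqueness just proven, trajectories whose starting points tend to the point with $W_1=0$ converge locally uniformly to the one above.
Every trajectory starting close enough to that point thus ends up in $\Omega$.
Its loss is non-increasing, so it is at least $1/15$ at all times.
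There are finitely many choices of signs, and a single $\rho$ works for all of them.
\end{proof}

\end{document}
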